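# Partial Penalized Likelihood Ratio Test under an Arbitrary Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what remains of the chi-squared theory of the partial penalized likelihood ratio test when the oracle property is given up. We consider the Gaussian linear model in which the tested covariates are Gaussian and independent of the others. The nuisance parameter may have any dimension and need not be sparse, and its penalty may be nonconvex or discontinuous. Under mild conditions on the residual sum of squares RSS and the effective degrees of freedom df, Wilks' theorem survives as an inequality. Every null limit of the statistic is dominated in increasing convex order by $\{\mathrm{RSS}/(n-\mathrm{df})\}\chi^2_d$. Moreover, the normal confidence region with variance $\mathrm{RSS}/(n-\mathrm{df})^2$ is asymptotically conservative at every level. The bound on the statistic is attained if and only if all near-minimizers of the penalized criterion give asymptotically the same fit. This holds for convex penalties and whenever $\mathrm{df}=o(n)$, and it can fail for best subset selection.

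**Key Words:** Chi-squared distribution, Convex order, Degrees of freedom, Nonconvex penalty, Partial penalized likelihood

**MSC (2020):** 62F03, 62F05, 62J07, 60E15

## 1 Introduction

Penalized likelihood is a standard way of fitting a regression with many covariates, and several common penalties, among them SCAD (Fan and Li, 2001) and the subset size, are not convex. Likelihood ratio tests for such fits have mainly been justified through the oracle property. Fan and Peng (2004) treated hypotheses on the large coefficients. Wang and Cui (2013) left the tested coefficients unpenalized, and proved that the resulting partial penalized likelihood ratio (PPLR) statistic is asymptotically chi-squared when $p^5/n\to0$. Shi et al. (2019) extended partial penalization to $p\gg n$, and Jacobson (2024) to computable local solutions. All of these results need a sparse nuisance parameter whose nonzero entries are large.

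Another line of work does without variable selection. The result closest to ours is that of Bellec and Zhang (2023). For Gaussian designs with $p$ proportional to $n$ and general convex penalties, they obtained asymptotically normal de-biased estimators after a degrees-of-freedom adjustment; see also Celentano et al. (2023) for the Lasso. Rescaled chi-squared limits for likelihood ratios in logistic regression were found by Sur et al. (2019) and Sterzinger (2026). Convexity is essential to these arguments. For SCAD, replica calculations predict a phase with broken replica symmetry (Obuchi and Sakata, 2019). Rigorous analyses either limit the amount of nonconvexity (Vilucchio et al., 2025) or describe the iterates of an algorithm (Liu et al., 2026). We know of no coverage guarantee of this type for the global minimizer under a general penalty.

Specifically, consider the model
$$Y=X_1\beta_{01}+\mu+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
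and the hypothesis
$$H_0:\beta_{01}=0\qquad\text{vs.}\qquad H_1:\beta_{01}\ne0 .\tag{2}$$
Here $\beta_{01}\in\mathbf R^d$ with $d$ fixed, and $X_1$ has iid $N(0,1)$ entries independent of $\varepsilon$. The vector $\mu$ is fitted by a penalized regression on an $n\times(p-d)$ matrix $X_2$. We treat $(\mu,X_2)$ as fixed, which by conditioning covers any pair independent of $(X_1,\varepsilon)$. The linear model simulated by Wang and Cui (2013) has this form.

Their statistic has a feature that plays no part in the oracle argument: it is the difference of two optimal values of one criterion, with the penalty included. It is therefore natural to ask whether anything can be said about its null law for *every* penalty. We show that the formulas of the convex theory remain valid as upper bounds (Theorem 1). We determine exactly when the bound on the PPLR statistic is attained (Theorem 2), and we give a confidence region that can be computed from the data (Theorem 3). None of the results requires sparsity, a beta-min condition, an eigenvalue condition or a consistent nuisance fit.

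Section 2 defines the statistic and gives an example in which the chi-squared approximation fails. Section 3 states the main results, and Section 4 discusses their limits. The regularity conditions and proofs are in the Appendix.

## 2 Partial penalized likelihood and a toy example

### 2.1 The statistic and the degrees of freedom

Let $P:\mathbf R^{p-d}\to[0,\infty]$ be any penalty that is not identically infinite. It may depend on $n$ and $X_2$. Put
$$L(\gamma;y)=\tfrac12\|y-X_2\gamma\|^2+P(\gamma),\qquad F(y)=\min_\gamma L(\gamma;y).$$
Let $r(y)$ be the residual vector of a minimizer. It equals $\nabla F(y)$ for almost every $y$. We write $F_c$ and $r_c$ when $P$ is replaced by $cP$, $c>0$. We assume that these minima are attained. This can always be arranged, without changing $F_c$, by passing to the lower semicontinuous envelope of the penalty induced on the fitted values.

Fix any $K>0$ with $\limsup\|\beta_{01}\|<K$. The partial penalized likelihood estimator $(\hat\beta_1,\hat\beta_2)$ minimizes $L(\beta_2;Y-X_1\beta_1)$ subject to $\|\beta_1\|\le K$, and the PPLR statistic is
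$$T_n=2\{F(Y)-F(Y-X_1\hat\beta_1)\}.\tag{3}$$
The choice $P(\gamma)=n\sum_jp_\lambda(|\gamma_j|)$ gives the statistic of Wang and Cui (2013).

Write $Y_0=\mu+\varepsilon$. For a noise level $\tau>0$ and a multiplier $c>0$, define
$$\mathrm{df}_n(\tau)=n-\tau^{-1}E\langle\varepsilon,r(\mu+\tau\varepsilon)\rangle,\qquad \mathrm{rss}_n(c)=E\|r_c(Y_0)\|^2 .$$
The first quantity is the covariance degrees of freedom (Efron, 2004). It includes the cost of the model search, and can be much larger than the number of selected variables (Tibshirani, 2015). Our results involve the two constants
$$\kappa=\lim \mathrm{df}_n(1)/n,\qquad \rho=\lim \mathrm{rss}_n(1)/n .$$
By analogy with the $F$-test, one expects $T_n\to\{\rho/(1-\kappa)\}\chi^2_d$ under $H_0$.

### 2.2 A toy example

This expectation can be wrong. Let $d=1$ and $\mu=0$, let $X_2$ have $2k$ columns, and select the best subset of size $k$. Thus $P$ is $0$ on $k$-sparse vectors and $\infty$ elsewhere. The fit is a projection of the response, so $\mathrm{df}_n(\tau)=n-\mathrm{rss}_n(c)$ for all $\tau$ and $c$.

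Suppose that $5k/4<n\le2k$. Each of the at most $4^k$ subsets has a residual sum of squares stochastically at least $\chi^2_{n-k}$. Since $\Pr(\chi^2_m\le\eta m)\le(e\eta)^{m/2}$, the ratio $\mathrm{rss}_n(1)/n$ is bounded away from zero. Along a subsequence, all our regularity conditions therefore hold, with $\rho/(1-\kappa)=1$.

Now draw $X_2$ with iid $N(0,1)$ entries, and let $m(n)$ be the expected minimal residual sum of squares with $n$ observations. Projecting out $X_1$ leaves the same problem with $n-1$ observations. Hence $ET_n\le m(n)-m(n-1)$ under $H_0$.

To bound $m(2k)$, split the columns into $k$ pairs and add the better column of each pair in turn. When the residual space has dimension $j$, this multiplies the residual sum of squares by $1-\max(B_1,B_2)$. Here $B_1,B_2$ are iid $\mathrm{Beta}(1/2,(j-1)/2)$ and independent of the past. As $j\to\infty$, $jE\max(B_1,B_2)\to1+2/\pi$, the mean of the larger of two independent $\chi^2_1$ variables. Therefore
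$$m(2k)\le2k\prod_{j=k+1}^{2k}\Big\{1-\frac{1+2/\pi+o(1)}{j}\Big\}=\{2^{-2/\pi}+o(1)\}k .$$
The increments $m(n)-m(n-1)$ over $5k/4<n\le2k$ sum to at most $m(2k)$, and $\frac43\,2^{-2/\pi}<0.86$. So for every large $k$ there are an $n$ in this range and a design $X_2$ with $ET_n\le0.86$. Along this sequence, $T_n$ does not converge to $\chi^2_1$.

## 3 Inference under an arbitrary penalty

### 3.1 Partial penalized likelihood ratio test

In the toy example the statistic is smaller than the $F$-test predicts. The first theorem shows that, in increasing convex order, no penalty can produce an error in the other direction.

We use conditions (A)–(D) of the Appendix. They say that the criterion is of order $n$, that the limits of $\mathrm{df}_n/n$ and $\mathrm{rss}_n/n$ exist, that the first limit stays below one, and that neither jumps at $\tau=c=1$. We write $\le_{st}$ for stochastic order.

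**Theorem 1.** *Suppose that conditions (A)–(D) hold.*

*(i) For every $x>0$,*
$$\liminf_{n\to\infty}\ \Pr\Big\{n\|\hat\beta_1-\beta_{01}\|^2\le\frac{\rho\,x}{(1-\kappa)^2}\Big\}\ \ge\ \Pr(\chi^2_d\le x).$$

*(ii) Under $H_0$ the sequence $T_n$ is tight, and each of its limits in distribution $T$ satisfies*
$$E\phi(T)\le E\phi\Big(\frac{\rho}{1-\kappa}\,\chi^2_d\Big)\tag{4}$$
*for every nondecreasing convex $\phi$. Moreover,*
$$\rho\,\chi^2_d\ \le_{st}\ T\ \le_{st}\ \frac{\rho}{(1-\kappa)^2}\,\chi^2_d .\tag{5}$$

To describe the case of equality, say that the criterion has a *single valley* if, for every fixed $M>0$,
$$\sup\Big\{\tfrac1n\|Y_0-X_2\gamma-r(Y_0)\|^2:\ L(\gamma;Y_0)\le F(Y_0)+M\Big\}\to0\quad\text{in probability}.$$
In words, fits that a bounded penalized likelihood ratio cannot separate are asymptotically the same. This is a version, at bounded excess, of the asymptotic essential uniqueness of Aldous (2001); see also Chatterjee (2014).

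**Theorem 2.** *Suppose that conditions (A)–(D) hold. Then $T_n\to\{\rho/(1-\kappa)\}\chi^2_d$ in distribution under $H_0$ if and only if the criterion has a single valley. In that case*
$$\sqrt n(\hat\beta_1-\beta_{01})\to N\Big(0,\frac{\rho}{(1-\kappa)^2}I_d\Big),$$
*and under the local alternatives $\beta_{01}=\delta n^{-1/2}$,*
$$T_n\to\frac{\rho}{1-\kappa}\ \chi^2_d\Big(\frac{(1-\kappa)^2\|\delta\|^2}{\rho}\Big).$$

**Remark 1.** A convex penalty has a single valley, because then $L(\gamma;y)-F(y)\ge\frac12\|y-X_2\gamma-r(y)\|^2$. The constants in Theorem 1(i) and in (4) therefore cannot be improved. By (5) and Theorem 2, any penalty with $\kappa=0$ also has a single valley. The toy example does not.

As a special case, the classical limits hold without variable selection consistency.

**Corollary 1.** *Suppose that $F(\mu)=o(n)$ and that one of the following holds:*

*(a) $\operatorname{rank}X_2=o(n)$, with $P$ arbitrary;*

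*(b) the columns of $X_2$ have squared norm at most $n$, $P(\gamma)=n\sum_jp_\lambda(|\gamma_j|)$ with $p_\lambda(t)\ge\frac12\lambda\min(t,\lambda)$, and $(1+\lambda^{-2})\log p=o(n)$.*

*Then $T_n\to\chi^2_d(\|\delta\|^2)$ under $\beta_{01}=\delta n^{-1/2}$.*

Case (b) covers the Lasso, SCAD, MCP and $\ell_0$ penalties. For SCAD with $\mu=X_2\beta_{02}$, where $\beta_{02}$ has $s$ nonzero entries of any size, $F(\mu)=o(n)$ as soon as $s\lambda^2\to0$.

**Remark 2.** The reason for the inequalities is as follows. The estimator is asymptotically distributed as a multiple of a Gaussian score, conditioned on the event that no competing fit does better. However irregular the penalty is, this event is essentially a symmetric convex set of values of $X_1$. As in the inequality of Šidák (1967), conditioning on such a set can only shrink the score.

**Remark 3.** Some restriction on the dependence between $X_1$ and $\mu$ is needed. If $P$ forces $\gamma=0$ and $X_1$ is correlated with $\mu$, then $T_n$ can be of order $n$ under $H_0$. If $X_1=X_2\Gamma+\tilde X_1$ with $\Gamma$ known and $\tilde X_1$ independent standard Gaussian, the theorems apply with $\tilde X_1$ in place of $X_1$ and $\mu+X_2\Gamma\beta_{01}$ in place of $\mu$.

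### 3.2 Implementation

Both constants can be estimated at the cost of one more fit, by a variant of the data perturbation method of Ye (1998). Let $\hat Y=Y-X_1\hat\beta_1$. Draw $\xi\sim N(0,I_n)$ independently of the data, and take $h_n\to0$ with $nh_n^4\to\infty$. Put
$$\hat\rho=\frac1n\|\hat Y-X_2\hat\beta_2\|^2,\qquad 1-\hat\kappa=\frac{2\{F(\hat Y+h_n\xi)-F(\hat Y)\}}{nh_n^2}.$$

**Theorem 3.** *Under conditions (A)–(D), $\hat\rho\to\rho$ and $\hat\kappa\to\kappa$ in probability. Hence, if $\chi^2_{d,\alpha}$ is the upper $\alpha$ quantile of $\chi^2_d$, the region*
$$\{\beta_1:\ n(1-\hat\kappa)^2\|\hat\beta_1-\beta_1\|^2\le\hat\rho\,\chi^2_{d,\alpha}\}$$
*has asymptotic coverage at least $1-\alpha$. The test that rejects when $(1-\hat\kappa)^2T_n>\hat\rho\,\chi^2_{d,\alpha}$ has asymptotic size at most $\alpha$.*

When there is a single valley, the coverage is asymptotically exact, and so is the test based on $(1-\hat\kappa)T_n/\hat\rho$. By rescaling, the same procedures apply when the noise has a fixed unknown variance.

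## 4 Conclusion and discussion

In model (1), the chi-squared theory of the PPLR test separates into two parts. The upper bounds hold for arbitrary penalties, and they suffice for valid inference. Exactness is equivalent to the single valley property, which is much weaker than either the oracle property or convexity.

The results concern global minimizers and a penalty chosen without looking at the response. The proofs use the joint rotation invariance of $(\varepsilon,X_1)$, so they do not cover logistic regression or the general likelihoods considered by Wang and Cui (2013). We also leave open whether the test based on $(1-\hat\kappa)T_n/\hat\rho$ is conservative at the usual levels when there are several valleys. Inequality (4) bounds the moments of its limit, but does not settle that question.

## Appendix: Proofs of theorems

The regularity conditions are as follows.

**(A)** $F(\mu)\le C_0n$ for a constant $C_0$.

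**(B)** The limits $\kappa(\tau)=\lim\mathrm{df}_n(\tau)/n$ and $\rho(c)=\lim\mathrm{rss}_n(c)/n$ exist for all $\tau,c>0$.

**(C)** $\sup\{\kappa(\tau):1\le\tau\le1+2K\}<1$.

**(D)** The functions $\kappa(\cdot)$ and $\rho(\cdot)$ are continuous at $1$.

Condition (A) holds, for example, if $\|\mu\|^2+P(0)=O(n)$. The function $\sqrt{2F_c(y)}$ is the distance from $(y,0)$ to the set $\{(X_2\gamma,\sqrt{2cP(\gamma)})\}$, so it is 1-Lipschitz. Thus
$$\|r_c(y)\|\le\sqrt{2F_c(y)}\le\sqrt{2\max(1,c)F(\mu)}+\|y-\mu\|.\tag{A.1}$$
This bound supplies all the uniform integrability used below.

The function $\|z\|^2/2-F(\mu+z)$ is a supremum of affine functions of $z$, hence convex. So $n\tau^2/2-EF(\mu+\tau\varepsilon)$ is convex and even in $\tau$, and its derivative $\tau\,\mathrm{df}_n(\tau)$ is nonnegative and nondecreasing for $\tau>0$. The function $\mathrm{rss}_n(c)$ is also nondecreasing. By Helly's theorem, (B) can always be arranged along a subsequence. The limits have at most countably many jumps, and (D) only excludes a jump at $1$.

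If $\kappa<1$, then (D) implies (C) for small $K$. For any $K$, Lemma 3 below gives (C) whenever $\operatorname{rank}X_2/n$ is below a constant depending on $C_0$ and $K$. By the Cauchy–Schwarz inequality, $\rho\ge(1-\kappa)^2>0$.

We repeatedly use the identity
$$L(\gamma;y+z)=L(\gamma;y)+\langle y-X_2\gamma,z\rangle+\tfrac12\|z\|^2.\tag{A.2}$$
Call $y-X_2\gamma$ a *near residual at $y$* if $L(\gamma;y)\le F(y)+\sqrt n$.

Put $a=1-\kappa$, $X=-X_1$ and $G=(\varepsilon,X)$, an $n\times(d+1)$ standard Gaussian matrix. Let $\mathcal S$ be the unit sphere of $\mathbf R^{d+1}$, with points $\omega=(\omega_0,\omega')$ and pole $e_0=(1,0)$. For $b\in\mathbf R^d$ let
$$\omega_b=\frac{(1,b)}{\sqrt{1+\|b\|^2}},\qquad \ell(b)=1-\langle\omega_b,e_0\rangle,\qquad H(b)=F(Y_0+Xb)-F(Y_0).$$
Note that $\ell(b)\sim\|b\|^2/2$ as $b\to0$. The error $\hat b=\hat\beta_1-\beta_{01}$ minimizes $H$ over a subset of $\{\|b\|\le2K\}$ that contains a fixed neighbourhood of $0$.

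**Lemma 1.** *Suppose that (A)–(D) hold.*

*(i) Uniformly over $\omega\in\mathcal S$ and near residuals $r$ at $\mu+G\omega$,*
$$\|r\|^2/n=\rho+o_p(1),\qquad G^Tr/n=a\omega+o_p(1).$$

*(ii) Let $D(b)=F(Y_0+Xb)-F(\mu+G\omega_b)$. There is $a_0>0$ such that, with probability tending to one, $D(b)\ge a_0n\ell(b)$ for all $\|b\|\le2K$. For each $M$, $D(b)=an\ell(b)+o_p(1)$ uniformly over $\|b\|\le Mn^{-1/2}$.*

**Proof.** By (A.1) and the Gaussian Poincaré inequality, $F_c(\mu+Gv)$ has variance $O(n)$ for each fixed $v\in\mathbf R^{d+1}$. By (A.1) again, the Lipschitz constant of $v\mapsto F_c(\mu+Gv)/n$ on a bounded set has bounded mean. A finite net then gives, uniformly over bounded $v$,
$$F_c(\mu+Gv)=EF_c(\mu+\|v\|\varepsilon)+o_p(n).\tag{A.3}$$
In particular, by (B) and dominated convergence,
$$\frac{F(\mu+Gv)-F(Y_0)}n=f(\|v\|)+o_p(1),\qquad f(\tau)=\int_1^\tau t\{1-\kappa(t)\}\,dt.\tag{A.4}$$

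Let $r=y-X_2\gamma$ be a near residual at $y=\mu+G\omega$. Use $\gamma$ in the problem defining $F_c$, and use a minimizer for $F_c$ in the problem defining $F$. This gives
$$\tfrac{c-1}2\|r\|^2-c\sqrt n\ \le\ cF(y)-F_c(y)\ \le\ \tfrac{c-1}2\|r_c(y)\|^2 .$$
The middle term is within $o_p(n)$ of its mean, uniformly in $\omega$, by (A.3). Hence $(c-1)\{\|r\|^2/n-\rho(c)\}\le o_p(1)$. Letting $c\to1$ from both sides proves the first claim of (i).

Next let $r$ be a near residual at $\mu+\tau G\omega$, with $\tau\ge1$ bounded. Fix $h\in(0,1)$. Applying (A.2) with $z=\pm hG\omega$, and then (A.4), gives uniformly
$$\frac{f(\tau+h)-f(\tau)}h-\frac h2-o_p(1)\le\frac{\langle r,G\omega\rangle}n\le\frac{f(\tau)-f(\tau-h)}h+\frac h2+o_p(1).\tag{A.5}$$
By (D), $f'(1)=a$. Letting $h\to0$, we get $\langle r,G\omega\rangle/n=a+o_p(1)$ whenever $\tau\to1$.

For $\tau=1$ and a unit vector $v\perp\omega$, the choice $z=\pm hGv$ gives
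$$|\langle r,Gv\rangle|/n\le |f(\sqrt{1+h^2})|/h+h/2+o_p(1)=O(h)+o_p(1).$$
This completes (i).

For (ii), $D(b)$ is the increment of $\tau\mapsto F(\mu+\tau G\omega_b)$ over $[1,\sqrt{1+\|b\|^2}]$. By (A.2), the derivative of this locally Lipschitz function is $\langle r,G\omega_b\rangle$ almost everywhere, where $r$ is a minimizing residual. The length of the interval is at least $\ell(b)$, and is equivalent to $\ell(b)$ as $b\to0$. Since $\sqrt{1+4K^2}<1+2K$, condition (C) and (A.5) with a small fixed $h$ give the first claim. The case $\tau\to1$ gives the second. $\square$

We now pass to an auxiliary problem on the sphere. By compactness, there is a finite nonrandom set of *candidates* $\gamma$, with distinct fitted values, such that the minimum $\tilde F(y)$ of $L(\gamma;y)$ over the candidates satisfies
$$F(y)\le\tilde F(y)\le F(y)+1/n\qquad\text{for }\|y-\mu\|^2\le2n .$$
Put $g(\omega)=\tilde F(\mu+G\omega)$. For $u>0$ define
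$$T^*(u)=2\max_{\omega\in\mathcal S}\{g(e_0)-g(\omega)-un(1-\omega_0)\}.$$
Let $\hat\omega_u$ be a maximizer, and set $V_u=2u^2n(1-\langle\hat\omega_u,e_0\rangle)$. The function $T^*$ is convex, tends to $0$ at infinity, and has derivative $-V_u/u^2$ almost everywhere. Hence
$$uT^*(u)=\int V_t\,\pi_u(dt),\qquad \pi_u(dt)=u\,t^{-2}\,1\{t\ge u\}\,dt,\tag{A.6}$$
and $\pi_u$ is a probability measure.

Let $\mathcal G_n$ be the event that $\|G^TG/n-I\|$ and both uniform errors in Lemma 1(i) are at most $\eta_n$. We choose $\eta_n\to0$ so slowly that $\Pr(\mathcal G_n)\to1$. This event is invariant under $G\mapsto GO$ for every orthogonal matrix $O$.

**Lemma 2.** *Suppose that (A)–(D) hold, and fix $u_0>0$. There are $\zeta_n\to0$ such that, for all large $n$, all $u\ge u_0$ and all nondecreasing $\psi\ge0$,*
$$E[\psi(V_u);\mathcal G_n]\le(1+\zeta_n)\,E\psi\{(\rho+\zeta_n)\chi^2_d\}.$$

**Proof.** Write $N=un$. All $o(1)$ terms below are nonrandom and uniform in $u\ge u_0$. The first step is a contact set argument of Alexandrov–Bakelman–Pucci type.

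*Step 1: change of variables.* For $\nu\in\mathcal S$, consider the minimizers of $g(\omega)-N\langle\omega,\nu\rangle$ over $\mathcal S$. For $\nu=e_0$ this is the problem defining $\hat\omega_u$. Let $\mathcal S_0$ be the open set of $\omega$ at which exactly one candidate is optimal. Almost surely $e_0\in\mathcal S_0$.

Almost surely, the minimizers for every $\nu$ also lie in $\mathcal S_0$. Indeed, the difference between the criteria of two candidates has the form $\langle w,\omega\rangle-c$, where $c$ is nonrandom and $w$ is a nondegenerate Gaussian vector. If both candidates are optimal at a minimizer, this function vanishes there together with its spherical gradient. That forces $\|w\|=|c|$, which has probability zero.

On $\mathcal S_0$, let $\tilde r(\omega)$ be the residual of the optimal candidate. There $g$ is smooth, with spherical gradient
$$q(\omega)=G^T\tilde r(\omega)-\langle G\omega,\tilde r(\omega)\rangle\,\omega .$$
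On $\mathcal G_n$, the residual of any optimal candidate is a near residual. So $\|q\|\le\eta_nn$, and $g$ is $\eta_nn$-Lipschitz on $\mathcal S$. A minimizer $\omega$ thus satisfies $N(1-\langle\omega,\nu\rangle)\le g(\nu)-g(\omega)<N$, so that $\langle\omega,\nu\rangle>0$. The first-order condition then reads
$$\nu=\Phi_N(\omega):=N^{-1}\Big\{q(\omega)+\sqrt{N^2-\|q(\omega)\|^2}\ \omega\Big\}.$$
If $\theta$ is the angle between $\hat\omega_u$ and $e_0$, it follows that $\|q(\hat\omega_u)\|=N\sin\theta$. Therefore
$$V_u=\{1+o(1)\}\|q(\hat\omega_u)\|^2/n\qquad\text{on }\mathcal G_n.\tag{A.7}$$

Let $C_N$ be the set of $\omega\in\mathcal S_0$ that are minimizers for $\nu=\Phi_N(\omega)$. The preimages of a point $\nu$ in $C_N$ are exactly its minimizers. For almost every $\nu$ there is only one, because the minimal value is Lipschitz in $\nu$ and its gradient determines the component of $\omega$ orthogonal to $\nu$. Call it $\omega(\nu)$. With $J_N$ the Jacobian of $\Phi_N$, the area formula gives
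$$\int_{\mathcal S}\psi(\|q(\omega(\nu))\|^2/n)\,d\nu=\int_{C_N}\psi(\|q(\omega)\|^2/n)J_N(\omega)\,d\omega .$$
Take expectations on $\mathcal G_n$. By rotation invariance, the expected integrands over $\mathcal S$ are constant, so we may evaluate both at $e_0$. Write $\tilde r=\tilde r(e_0)$, which depends only on $\varepsilon$. Since $q(e_0)=(0,X^T\tilde r)$,
$$E[\psi(\|q(\hat\omega_u)\|^2/n);\mathcal G_n]=E[\psi(\|X^T\tilde r\|^2/n)J_N(e_0);\ e_0\in C_N,\ \mathcal G_n].\tag{A.8}$$

*Step 2: the Jacobian.* We have $N\Phi_N(\omega)=G^T\tilde r(\omega)+m(\omega)\omega$, where $m=\sqrt{N^2-\|q\|^2}-\langle G\omega,\tilde r(\omega)\rangle$. Near $e_0$ the vector $\tilde r(\omega)-G\omega$ is constant. So the differential at $e_0$ of the last $d$ coordinates of $N\Phi_N$ is $X^TX+m(e_0)I_d$, and
$$J_N(e_0)=\frac{|\det\{X^TX+m(e_0)I_d\}|}{N^d\,\langle\Phi_N(e_0),e_0\rangle}.$$
On $\mathcal G_n$ we have $X^TX=nI_d+O(\eta_nn)$ and $m(e_0)=N-an+O(\eta_nn)$. Hence
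$$J_N(e_0)=\{1+o(1)\}J,\qquad J:=(1+\kappa/u)^d.\tag{A.9}$$
The same holds, with the same $J$, when $N$ is replaced by $N'=N+5\eta_nn$.

*Step 3: the contact event is nearly convex.* The event $e_0\in C_N$ says that, for all $\omega\in\mathcal S$,
$$g(\omega)-g(e_0)-\langle X^T\tilde r,\omega'\rangle\ge-(1-\omega_0)\sqrt{N^2-\|X^T\tilde r\|^2}.\tag{A.10}$$
Let $\Psi(z)=\|z\|^2/2-\tilde F(\mu+z)$, which is convex, and put
$$\Lambda(\omega)=\Psi(\omega_0\varepsilon+X\omega')-\Psi(\varepsilon)-\langle\varepsilon-\tilde r,X\omega'\rangle .$$
With $B=G^TG-nI$, the left side of (A.10) equals
$$-\Lambda(\omega)+\tfrac12(\omega-e_0)^TB(\omega-e_0)-(1-\omega_0)\,e_0^TBe_0 .$$
On $\mathcal G_n$, the last two terms together are at most $2\eta_nn(1-\omega_0)$ in absolute value. For fixed $\varepsilon$ define
$$\mathcal B=\{X:\ \Lambda(\omega)\le(N+2\eta_nn)(1-\omega_0)\ \text{ for all }\omega\in\mathcal S\}.$$
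Since $\|X^T\tilde r\|\le\eta_nn$ on $\mathcal G_n$, on that event we have
$$e_0\in C_N\ \Longrightarrow\ X\in\mathcal B\ \Longrightarrow\ e_0\in C_{N'}.\tag{A.11}$$
The set $\mathcal B$ is convex, because $\Lambda(\omega)$ is convex in $X$. It is also invariant under $X\mapsto XO$ for orthogonal $d\times d$ matrices $O$.

*Step 4: correlation.* Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $z\mapsto\Pr(X\in\mathcal B\mid\varepsilon,\ X^T\tilde r=z)$ is log-concave. It is invariant under orthogonal maps, so it is a nonincreasing function of $\|z\|$. Given $\varepsilon$, $\|X^T\tilde r\|^2$ is distributed as $\|\tilde r\|^2\chi^2_d$. When $\|\tilde r\|^2\le(\rho+\eta_n)n$, Chebyshev's association inequality therefore gives
$$E[\psi(\|X^T\tilde r\|^2/n);X\in\mathcal B\mid\varepsilon]\le E\psi\{(\rho+\eta_n)\chi^2_d\}\,\Pr(X\in\mathcal B\mid\varepsilon).$$
By (A.9) and the first implication in (A.11), the quantity (A.8) is at most
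$$\{1+o(1)\}\,J\,\Pr(X\in\mathcal B)\,E\psi\{(\rho+\eta_n)\chi^2_d\}.$$
Finally, apply (A.8) with $N'$ and $\psi=1$. The second implication in (A.11) then yields
$$J\Pr(X\in\mathcal B)\le J\Pr(e_0\in C_{N'},\mathcal G_n)+J\Pr(\mathcal G_n^c)\le1+o(1).$$
Together with (A.7), this proves the lemma. $\square$

**Lemma 3.** *Under (A), $\mathrm{df}_n(\tau)\le C\{n(1+\operatorname{rank}X_2)\}^{1/2}$. For the designs and penalties of Corollary 1(b), also $\mathrm{df}_n(\tau)\le C\{n(1+\lambda^{-2})\log p\}^{1/2}$. The constant depends only on $C_0$ and $\tau$, and is locally bounded in $\tau>0$. The same bounds hold for $cP$, with a constant depending also on $c$.*

**Proof.** Let $\gamma$ be a minimizer at $y=\mu+\tau\varepsilon$, and let $v=X_2\gamma-\mu$. Then $\tau\,\mathrm{df}_n(\tau)=E\langle\varepsilon,v\rangle$. By (A.1), $\|v\|^2/n$ and $F(y)/n$ have bounded moments. The vector $v$ lies in a fixed space of dimension at most $1+\operatorname{rank}X_2$, so the Cauchy–Schwarz inequality gives the first bound.

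For the second we use Maurey's random rounding (Pisier, 1981). Let $\Pi_A$ project onto the span of $\mu$ and the columns in a set $A$, and put $\Xi=\max_A\|\Pi_A\varepsilon\|^2/(|A|+1)$. A union bound gives $\Pr(\Xi>x)\le\sum_{j\ge1}(\sqrt2\,pe^{-x/4})^j$, so $E\Xi=O(\log p)$.

Let $w_j=\min(|\gamma_j|/\lambda,1)$ and $k=\sum_jw_j$. Then $n\lambda^2k\le2P(\gamma)\le2F(y)$. Independently over $j$, let $\tilde\gamma_j$ be $\gamma_j/w_j$ with probability $w_j$, and $0$ otherwise. Given $\varepsilon$, the support of $\tilde\gamma$ has mean size $k$. The vector $X_2\tilde\gamma-\mu$ has mean $v$ and mean squared norm at most $\|v\|^2+n\lambda^2k$. Hence
$$\langle\varepsilon,v\rangle\le\{\Xi\,(k+1)(\|v\|^2+n\lambda^2k)\}^{1/2}.$$
Taking expectations and applying the Cauchy–Schwarz inequality finishes the proof. For $cP$, only the constants change. $\square$

**Proof of Theorem 1.** By (A.6) and Lemma 2, $T^*(u)$ and $V_u$ are $O_p(1)$ for each $u>0$. On $\mathcal G_n$,
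$$H(b)=g(\omega_b)-g(e_0)+D(b)+O(1/n).$$
Since $H(\hat b)\le0$, Lemma 1(ii) gives $g(e_0)-g(\omega_{\hat b})\ge a_0n\ell(\hat b)-o_p(1)$. Therefore $a_0n\ell(\hat b)\le T^*(a_0/2)+o_p(1)$, and $\hat b=O_p(n^{-1/2})$.

On $\mathcal G_n$ we may write $\hat\omega_u=\omega_{b_u}$. Here $2n\ell(b_u)=V_u/u^2$, so $b_u=O_p(n^{-1/2})$ as well. By Lemma 1(ii), uniformly over $\|b\|\le Mn^{-1/2}$,
$$H(b)=g(\omega_b)-g(e_0)+an\ell(b)+o_p(1).\tag{A.12}$$

(i) Fix $u\in(0,a)$. The optimality of $\hat b$ and of $b_u$ gives
$$g(\omega_{\hat b})+an\ell(\hat b)\le g(\omega_{b_u})+an\ell(b_u)+o_p(1),$$
$$g(\omega_{b_u})+un\ell(b_u)\le g(\omega_{\hat b})+un\ell(\hat b).$$
Adding these and dividing by $a-u$, we obtain $n\|\hat b\|^2\le V_u/u^2+o_p(1)$. Apply Lemma 2 to indicator functions, and then let $u\uparrow a$.

(ii) Under $H_0$ we have $T_n=-2H(\hat b)$. Using (A.12) at $\hat b$ and at $b_a$,
$$T_n=T^*(a)+o_p(1).\tag{A.13}$$
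Let $\phi\ge0$ be nondecreasing, convex and Lipschitz. By (A.6), Jensen's inequality and Lemma 2,
$$E[\phi(T^*(a));\mathcal G_n]\le\int E[\phi(V_t/a);\mathcal G_n]\,\pi_a(dt)\le E\phi(\rho\chi^2_d/a)+o(1).$$
Fatou's lemma gives (4) for such $\phi$. Adding constants and taking increasing limits gives the general case.

For (5), let $U_n=n^{-1/2}X_1^Tr(Y_0)$. Given $\varepsilon$, it is normal with covariance $\|r(Y_0)\|^2I_d/n$. So $U_n\to N(0,\rho I_d)$ by Lemma 1(i). If $L(\gamma;Y_0)\le F(Y_0)+M$ and $r'=Y_0-X_2\gamma$, then (A.2) gives
$$H(tn^{-1/2})\le M-n^{-1/2}t^TX_1^Tr'+\|X_1t\|^2/(2n).\tag{A.14}$$
Taking $r'=r(Y_0)$, $M=0$ and $t=U_n$ shows that $T_n\ge\|U_n\|^2-o_p(1)$.

With probability tending to one, $\hat\beta_1$ is an interior point, so the residual of the full fit is orthogonal to $X_1$. Then (A.2) gives, for any $\beta_{01}$,
$$0\le L(\hat\beta_2;Y_0)-F(Y_0)=H(\hat b)+\tfrac12\|X_1\hat b\|^2.\tag{A.15}$$
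Under $H_0$ this yields $T_n\le n\|\hat b\|^2+o_p(1)$, and part (i) completes (5). $\square$

**Proof of Theorem 2.** *Sufficiency.* Fix $t\in\mathbf R^d\setminus\{0\}$. Let $x=Xt/\|t\|$, $\theta=\arctan(\|t\|n^{-1/2})$ and $\varepsilon_\theta=\varepsilon\cos\theta+x\sin\theta$, so that $G\omega_{t/\sqrt n}=\varepsilon_\theta$. Let $\gamma_\theta$ and $r_\theta$ be a minimizer and its residual at $\mu+\varepsilon_\theta$, and let $r_0=r(Y_0)$.

The vectors $\varepsilon_\theta$ and $\varepsilon$ have the same law, and $E(\varepsilon\mid\varepsilon_\theta)=\varepsilon_\theta\cos\theta$. So (A.2) gives
$$E\{L(\gamma_\theta;Y_0)-F(Y_0)\}=E\langle r_\theta,\varepsilon-\varepsilon_\theta\rangle+n(1-\cos\theta)=(1-\cos\theta)\,\mathrm{df}_n(1)=O(1).$$
Markov's inequality, the single valley property and (A.1) now imply $E\|r_\theta-r_0\|^2=o(n)$.

Put $\Delta=F(\mu+\varepsilon_\theta)-F(Y_0)$. We use the rotation argument of Maurey and Pisier (Pisier, 1986). At each angle, $d\varepsilon_\theta/d\theta$ is standard Gaussian and independent of $\varepsilon_\theta$. Hence $E\Delta^2\le\theta^2E\|r_0\|^2$. Gaussian integration by parts in $x$ gives $E\{\Delta\langle x,r_0\rangle\}=\sin\theta\,E\langle r_0,r_\theta\rangle$. Therefore
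$$E\{\Delta-\theta\langle x,r_0\rangle\}^2\le2\theta^2E\|r_0\|^2-2\theta\sin\theta\,E\langle r_0,r_\theta\rangle=\theta^2E\|r_\theta-r_0\|^2+O(n\theta^4)\to0 .$$
Since $\theta\langle x,r_0\rangle=-t^TU_n+o_p(1)$, Lemma 1(ii) yields
$$H(tn^{-1/2})=-t^TU_n+\tfrac a2\|t\|^2+o_p(1).\tag{A.16}$$

The random function $\|X_1t\|^2/(2n)-H(tn^{-1/2})-t^TU_n$ is convex in $t$, and it converges pointwise in probability to $\kappa\|t\|^2/2$. For convex functions such convergence is uniform on compact sets (Pollard, 1991). So (A.16) is uniform on compact sets. As $\sqrt n\,\hat b$ is tight, it follows that $\sqrt n\,\hat b=U_n/a+o_p(1)$. Under $\beta_{01}=\delta n^{-1/2}$,
$$T_n=2\{H(-\delta n^{-1/2})-H(\hat b)\}=\|U_n+a\delta\|^2/a+o_p(1).$$
These expansions give all the stated limits.

*Necessity.* Suppose that $aT_n\to\rho\chi^2_d$ under $H_0$. We first show that
$$aT_n=\|U_n\|^2+o_p(1).\tag{A.17}$$
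Let $\bar V=\int V_t\,\pi_a(dt)$. By (A.6) and (A.13), $\bar V=aT_n+o_p(1)$. Fatou's lemma and Lemma 2 give
$$\liminf E[\bar V^2;\mathcal G_n]\ \ge\ E(\rho\chi^2_d)^2\ \ge\ \limsup\int E[V_t^2;\mathcal G_n]\,\pi_a(dt).$$
Hence $\int(V_t-\bar V)^2\pi_a(dt)\to0$ in probability. For fixed $u>a$ we have $\pi_u\le(u/a)\pi_a$, so (A.6) gives $uT^*(u)=aT_n+o_p(1)$.

On the other hand, evaluate the definition of $T^*(u)$ at $\omega_b$ with $b=U_n/(u\sqrt n)$. By (A.12) and (A.14),
$$uT^*(u)\ge(1-1/u)\|U_n\|^2-o_p(1).$$
Since $u$ is arbitrary, $aT_n\ge\|U_n\|^2-o_p(1)$. The two sides have the same limit law, so (A.17) follows.

Now suppose that the single valley property fails. Along a subsequence, there are constants $M,\eta>0$ and events of probability at least $\eta$, determined by $\varepsilon$, with the following property. On them, some $\gamma$ depending only on $\varepsilon$ satisfies $L(\gamma;Y_0)\le F(Y_0)+M$, and its residual $r'$ satisfies $\|r'-r_0\|^2\ge\eta n$.

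Write $r'-r_0=cr_0+z$ with $z\perp r_0$. By Lemma 1(i) at $\omega=e_0$, both $\langle\varepsilon,r'\rangle/n$ and $\langle\varepsilon,r_0\rangle/n$ tend to $a>0$, and both $\|r'\|^2/n$ and $\|r_0\|^2/n$ tend to $\rho$. Taking the inner product with $\varepsilon$ gives $|c|\le C\|z\|n^{-1/2}+o_p(1)$. Consequently, outside an event of vanishing probability, $c$ is bounded and $\|z\|^2\ge\eta'n$ for some constant $\eta'>0$.

Put
$$U_n'=n^{-1/2}X_1^Tr'=(1+c)U_n+n^{-1/2}X_1^Tz .$$
Given $\varepsilon$, the last term is Gaussian, independent of $U_n$, with covariance at least $\eta'I_d$. So, with probability bounded away from zero, $\|U_n\|\le1$ and $\|U_n'\|^2\ge2M+3/a$. But (A.14) with $t=U_n'$ gives $T_n\ge\|U_n'\|^2-2M-o_p(1)$. This contradicts (A.17). $\square$

**Proof of Corollary 1.** By Lemma 3, the degrees of freedom are $o(n)$ for every $\tau$ and every penalty $cP$. The Cauchy–Schwarz inequality then gives $\liminf\mathrm{rss}_n(c)/n\ge1$. By (A.1) and $F(\mu)=o(n)$, also $\limsup\mathrm{rss}_n(c)/n\le1$. Thus (A)–(D) hold with $\kappa=0$ and $\rho=1$. By (5), $T_n\to\chi^2_d$ under $H_0$, and Theorem 2 gives the limit under local alternatives. $\square$

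**Proof of Theorem 3.** We know that $\|X_1\hat b\|=O_p(1)$ and $H(\hat b)\le0$. By (A.15), $Y_0-X_2\hat\beta_2$ is a near residual at $Y_0$ with probability tending to one. Lemma 1(i) gives $\hat\rho\to\rho$.

By (A.1), replacing $\hat Y$ by $Y_0$ changes each value of $F$ in the definition of $\hat\kappa$ by $O_p(\sqrt n)$. By the Poincaré inequality, so does replacing the resulting values by their means. Since $nh_n^4\to\infty$,
$$1-\hat\kappa=\frac2{h_n^2}\int_1^{\sqrt{1+h_n^2}}\Big\{\tau-\frac{\tau\,\mathrm{df}_n(\tau)}n\Big\}\,d\tau+o_p(1).$$
This tends to $1-\kappa$, by the monotonicity of $\tau\,\mathrm{df}_n(\tau)$ and (D). The remaining claims follow from Theorem 1(i) and (5). $\square$
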